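# Buyer-Robust Data Valuation from Any Bounded Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a training point depends on the validation distribution, which a seller does not know in advance. Lin et al. (2024) proposed valuing data by the worst-case error over a $\chi^2$-ball of distributions. We ask whether such values can be close to those of every buyer in the ball. For a given learner they need not be: on $n$ points, two buyers in a ball of radius $\varepsilon$ can have Shapley vectors at $\ell_1$-distance of order $\sqrt{\varepsilon n}$. We show that changing the learner reduces this dependence on $n$ to a polylogarithm. For i.i.d. data with labels and predictions in $[0,1]$, every learner can be converted into a randomized one whose expected squared error is at most that of the original on a constant fraction of the data. For every Lipschitz loss, its robust Shapley values are, in expectation, within $O(\sqrt\varepsilon\log^2 n)$ in $\ell_1$ of those of all buyers at once. No dimension, capacity or stability assumption is made. The conversion takes exponential time, but kernel ridge regression with bounded residuals and ridge parameter at least 1 obeys such a bound unmodified. Conversely, one logarithm is necessary, and $\chi^2$ is the threshold among $L_p$-balls of densities: for $1\le p<2$, the best possible Shapley bound grows as $n^{1/p-1/2}$, up to logarithms.

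## 1. Introduction

Data marketplaces and collaborative learning systems divide a payment among the owners of training data. The usual rules are the leave-one-out (LOO), Shapley and Banzhaf values of validation performance (Ghorbani & Zou, 2019; Jia et al., 2019; Wang & Jia, 2023). Each requires a validation distribution, although prices are often set before the buyers are known.

Lin et al. (2024) addressed this with the *distributionally robust generalization error* (DRGE), the worst error over a $\chi^2$-ball around the sampling distribution. DRGE bounds each buyer's error. A data value, however, is built from differences of errors, so a bound on errors does not show that any buyer would accept the resulting prices. This leaves a basic question: *Can one vector of data values be nearly right for all buyers, and for which learners and uncertainty sets?*

The difficulty is accumulation over the $n$ points. Lin et al. bound each marginal improvement by a *model deviation*, the distance between models trained with and without the point, plus a remainder of order $n^{-1/2}$. Bagging on a constant fraction of the data gives any bounded learner an average deviation of the same order (Soloff et al., 2024a;b). Summing such bounds gives order $\sqrt n$, and this order is attained: under majority vote, buyers at $\chi^2$-divergence $1/n$ already disagree by a constant total amount.

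We control the *signed sums* of the changes caused by different points. For a suitable learner, all these sums are small in $L_2$, even when the individual changes are not. A $\chi^2$-close buyer evaluates a model through an $L_2$-bounded density, so this is the control that valuation needs.

Our contributions, for i.i.d. data with labels in $[0,1]$, are:

- Converting any $[0,1]$-valued learner into one whose expected total LOO influence on every $L_2$-Lipschitz criterion is $O(\log n)$. The conversion preserves squared error at a constant-factor cost in data and takes exponential time (Theorem 3.2).
- Deducing that its DRGE values are close to the values of all buyers in the $\chi^2$-ball at once, under Lipschitz losses (Theorem 3.3).
- Proving a Shapley bound of this kind for unmodified kernel ridge regression with ridge parameter at least 1 and bounded residuals (Theorem 3.4).
- Showing that, for Shapley values, a logarithm is unavoidable and that every $L_p$-ball with $p<2$ forces polynomial disagreement, with the exact exponent (Theorem 4.1).

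These results bear on both directions left open by Lin et al.: other learning algorithms, and weaker assumptions on the buyers.

## 2. Setting and Preliminaries

**Learners.** Let $N=\{1,\dots,n\}$ with $n\ge2$. The points $z_i=(x_i,y_i)$ are i.i.d. from a distribution $P$ on $\mathcal X\times[0,1]$, and $D_S$ is the multiset of points indexed by $S$. A learner $\mathcal A$ maps finite datasets, possibly at random, to models $f:\mathcal X\to[0,1]$. Its learning curve is
$$\mathrm{err}_{\mathcal A}(k)=\mathbb E\big(\mathcal A(D_S)(x)-y\big)^2,\qquad |S|=k,$$
where $(x,y)\sim P$ is a fresh point. All maps are measurable, $\|\cdot\|$ is the $L_2(P)$ norm, and $C$ is an absolute constant that may change between occurrences. Expectations of suprema may be read as outer expectations.

**Data valuation.** A *criterion* $F$ assigns a real number to each model. Given a learner, it defines the utility $U(S)=-\mathbb E\,F(\mathcal A(D_S))$, where the expectation is over the learner's randomness only. For nonnegative weights $\alpha_1,\dots,\alpha_n$ summing to 1, the semivalue is
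$$\varphi_i=\sum_{k=1}^n\alpha_k\binom{n-1}{k-1}^{-1}\sum_{S\ni i,\ |S|=k}\big(U(S)-U(S\setminus i)\big).\tag{1}$$
Put $W=\sum_k\alpha_k n/k$. Then $W=1$ for LOO, $W\le2$ for Banzhaf, and $W\le1+\ln n$ for Shapley, where $\alpha_k=1/n$.

**Buyers.** Let $\ell$ be a bounded loss that is $L$-Lipschitz in the prediction. A buyer is a distribution $Q\ll P$ with density $q$ and criterion $R(f,Q)=\mathbb E_Q\,\ell(f(x),y)$. For a nonempty set $\mathcal Q$ of buyers, DRGE is $R(f,\mathcal Q)=\sup_{Q\in\mathcal Q}R(f,Q)$. Write $\varphi^Q$ and $\varphi^{\rm DR}$ for the corresponding values, and let
$$\mathcal Q_{p,\delta}=\{Q:\|q-1\|_{L_p(P)}\le\delta\}.$$
The $\chi^2$-ball of radius $\varepsilon$ is $\mathcal Q_{2,\sqrt\varepsilon}$. With deterministic labels, this is the uncertainty set of Lin et al.

**Disagreement.** We study
$$\mathrm{Dis}(\mathcal Q)=\sup_{Q\in\mathcal Q}\|\varphi^Q-\varphi^{\rm DR}\|_1 .$$
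It bounds the mispricing of every group of points, as judged by every buyer, including one chosen after the data are seen. Any two buyers' values differ by at most $2\,\mathrm{Dis}(\mathcal Q)$ in $\ell_1$.

## 3. Buyer-Robust Data Valuation

Sec. 3.1 states the general guarantees, Sec. 3.2 constructs the learner, and Sec. 3.3 treats kernel ridge regression.

### 3.1. Total Influence Controls Disagreement

**Definition 3.1.** The total influence of $D_S$ on a criterion $F$ is $\mathrm{Inf}_F(S)=\sum_{i\in S}|U(S)-U(S\setminus i)|$.

Since $\binom{n-1}{k-1}=\frac kn\binom nk$, Equ. (1) gives
$$\|\varphi\|_1\le\sum_{k=1}^n\alpha_k\frac nk\binom nk^{-1}\sum_{|S|=k}\mathrm{Inf}_F(S).\tag{2}$$

**Theorem 3.2** (Logarithmic total influence from any learner). For every learner $\mathcal A$ and every $n\ge2$, there is a randomized learner $\mathcal B$ with the following properties for every $P$ and every $1\le k\le n$.

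(a) $\mathrm{err}_{\mathcal B}(k)\le\mathbb E\,\mathrm{err}_{\mathcal A}(M_k)$. Here $M_k\sim\mathrm{Bin}(k,\pi)$, for a random rate $\pi\ge1/13$ whose law depends only on $n$.

(b) For $|S|=k$ and $2\le r\le\infty$,
$$\mathbb E\sup_F\mathrm{Inf}_F(S)\le C\,k^{1/2-1/r}\ln n,$$
where $F$ ranges over criteria that are 1-Lipschitz in $L_r(P)$. For $r=2$, the bound is $C\ln n$.

The proof is in Appendices A.1–A.3. Part (a) has leading constant one and no remainder, so it also compares excess errors when labels are noisy. By a Chernoff bound,
$$\mathrm{err}_{\mathcal B}(k)\le\sup_{m\ge k/26}\mathrm{err}_{\mathcal A}(m)+e^{-k/104}.$$
The learner $\mathcal A$ may be, for example, a network of any width with clipped outputs, trained by any procedure.

**Theorem 3.3** (One valuation for all buyers). Use the learner $\mathcal B$ and any semivalue. For every $P$ and every nonempty $\mathcal Q\subseteq\mathcal Q_{p,\delta}$ with $1\le p\le2$,
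$$\mathbb E\,\mathrm{Dis}(\mathcal Q)\le CLW\delta\,n^{1/p-1/2}\ln n .$$
On the $\chi^2$-ball of radius $\varepsilon$, this is $O(L\sqrt\varepsilon\log n)$ for LOO and Banzhaf values, and $O(L\sqrt\varepsilon\log^2n)$ for Shapley values.

The proof is in Appendix A.4. The same $\mathcal B$ serves all losses, radii and semivalues. The bound is additive. For fixed $L$, total Shapley disagreement vanishes when $\varepsilon=o(\log^{-4}n)$, whereas majority vote requires $\varepsilon=o(1/n)$. For fixed $\varepsilon$, the average mispricing of a point is $O(n^{-1}\log^2n)$.

**Classification accuracy.** Suppose labels are binary and $\mathcal A$ is a classifier. Given the output $f$ of $\mathcal B$, predict 1 with probability $2f(x)-\frac12$, clipped to $[0,1]$. The probability of a mistake is a 2-Lipschitz loss and is at most $2(f(x)-y)^2$. Theorem 3.3 therefore applies to validation accuracy, and the classification error is at most $2\,\mathbb E\,\mathrm{err}_{\mathcal A}(M_k)$.

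### 3.2. Constructing the Learner

First replace $\mathcal A$ by its average over its own randomness, which cannot increase squared error. Write $h_T=\mathcal A(D_T)$, and set $\tau=9\ln n$ and $\beta=1200$.

**Random roles.** Each point independently becomes a *trainer*, a *grader* or a *probe*, with equal probabilities. It also receives a uniform number $t_i\in[0,1]$. One further uniform number $t_0$ is shared. These independent choices form the seed $\omega$.

Let $I$ be the set of trainers. Trainer $i$ has the charge $\gamma_i$, and every other point $j$ has the weight $w_j=w(t_j)$, where
$$\gamma_i=e^{\tau(1+t_0-4t_i)},\qquad w(t)=\begin{cases}0,&t\le1/3,\\(3t-1)^2,&1/3\le t\le2/3,\\1,&t\ge2/3.\end{cases}$$
Set $\sigma_j=2$ for graders and $\sigma_j=0$ for probes. A probe is *idle* if $t_j<1/3$ and *active* if $t_j>2/3$.

**The objective.** For a distribution $\rho$ on subsets $T\subseteq I$, let $H(\rho)$ be its entropy, and define
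$$a_\rho(x)=\mathbb E_{T\sim\rho}h_T(x),\qquad V_\rho(x)=\mathrm{Var}_{T\sim\rho}\,h_T(x),\qquad\mu_i(\rho)=\rho(i\in T).$$
Put
$$\psi_x=a_\rho(x)^2+\tfrac12V_\rho(x)+\tfrac12V_\rho(x)^2,\qquad\psi_j=\psi_{x_j}-2\sigma_jy_ja_\rho(x_j),$$
$$\Omega=\sum_{i\in I}\gamma_i\mu_i^2-\beta H,\qquad J=\Omega+\sum_{j\notin I}w_j\psi_j .\tag{3}$$

**Prediction.** For a query $x$, let $\rho_x$ minimize $J_x=J+\psi_x$. The learner $\mathcal B$ outputs
$$f_\omega(x)=a_{\rho_x}(x).$$

Three features drive the analysis. First, moving $t_i$ to zero deletes point $i$ continuously, up to a negligible error. This works even inside the black box $\mathcal A$, because the charge excludes subsets containing $i$.

Second, the slope of every term that varies with a $t_i$ is controlled by that term's own curvature. This bounds the response on the sample when *all* points move together.

Third, the query enters exactly like an active probe. This transfers the bound from the sample to the population without a complexity term. The transfer is needed because the models $h_T$ may shatter the probes.

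The convex program has $2^{|I|}$ variables. Theorem 3.2 is a statistical result and does not give an efficient algorithm.

### 3.3. Kernel Ridge Regression Needs No Conversion

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with $K(x,x)\le1$. Consider the real-valued learner
$$f_S=\operatorname*{argmin}_{f\in\mathcal H}\sum_{i\in S}(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2 .$$
Let $b_S$ be the larger of $\operatorname{ess\,sup}_P|f_S(x)-y|$ and $\max_{i\in S}|f_{S\setminus i}(x_i)-y_i|$.

**Theorem 3.4** (Cancellation of model deviations). Let $\lambda\ge1$. For every nonempty $S\subseteq N$,
$$\mathbb E\max_{s\in[-1,1]^S}\Big\|\sum_{i\in S}s_i(f_S-f_{S\setminus i})\Big\|^2\le C\Big(1+\frac{\ln n}\lambda\Big).$$
Suppose also that $\mathbb E\,b_S^2\le b^2$ for all such $S$, where $b\ge1$. Then, for squared loss and Shapley values,
$$\mathbb E\,\mathrm{Dis}(\mathcal Q_{2,\sqrt\varepsilon})\le Cb^2\sqrt{\varepsilon\Big(1+\frac{\ln n}\lambda\Big)}\,\ln n .$$

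The proof is in Appendix A.5. The residual condition follows from a uniformly bounded loss, which Lin et al. assume. The kernel's spectrum does not appear, and normalized neural tangent kernels are included.

## 4. Learners and Uncertainty Sets That Lead to Disagreement

The following bounds concern two buyers, $P$ and $Q$. By the triangle inequality, half of each bound applies to the worst-case error of *any* single vector of prices.

**Theorem 4.1** (Lower bounds). Use Shapley values and squared loss, and let $0<\varepsilon,\delta\le1$.

(a) *Bagging does not suffice.* Let the learner output the majority label of a subsample that keeps each point with probability $\pi$, with output $\frac12$ on ties. The output may also be averaged over subsamples. There are $P,Q$ with the same deterministic labels and $\chi^2(Q,P)=\varepsilon$ such that
$$\mathbb E\|\varphi^Q-\varphi^P\|_1\ge\pi\sqrt{\varepsilon n/8}.$$

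(b) *A logarithm is necessary.* Let $\mathcal X$ be a single point. Suppose a learner estimates the Bernoulli means $\frac14$ and $\frac34$ with mean squared error at most $\frac1{64}$ at all sizes $k_0\le k\le n$. There are $P,Q$ with $\chi^2(Q,P)\le\varepsilon$ such that
$$\mathbb E\|\varphi^Q-\varphi^P\|_1\ge\tfrac1{16}\sqrt\varepsilon\,(\ln n-5\ln k_0-4).$$

(c) *The threshold is $\chi^2$.* There is a learner $\mathcal A$ on three inputs with the following property. Fix $\Lambda\ge1$, $1\le p\le2$ and $n\ge n_0(\Lambda)$. Suppose a learner $\mathcal B'$ satisfies $\mathrm{err}_{\mathcal B'}(k)\le\Lambda\,\mathbb E\,\mathrm{err}_{\mathcal A}(M_k)$ for all $P$ and $k\le n$, where $M_k$ is a mixture of $\mathrm{Bin}(k,\pi)$ laws with $\pi\ge1/\Lambda$. Then there are $P$ and $Q\in\mathcal Q_{p,\delta}$, with the same deterministic labels, for which $\mathcal B'$ has
$$\mathbb E\|\varphi^Q-\varphi^P\|_1\ge c_\Lambda\,\delta\,n^{1/p-1/2},\qquad c_\Lambda>0.$$

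The proof is in Appendix A.6. If $\mathcal A$ is the sample mean, every learner satisfying Theorem 3.2(a) falls under (b) with an absolute $k_0$. The optimal Shapley disagreement on the $\chi^2$-ball thus lies between orders $\sqrt\varepsilon\log n$ and $\sqrt\varepsilon\log^2n$.

Part (c) matches the exponent of Theorem 3.3 for every $p$. It rules out polylogarithmic guarantees on total variation balls, where $p=1$. It also rules them out on Kullback–Leibler balls, since $\mathrm{KL}(Q\|P)\le\frac p{p-1}\ln\|q\|_{L_p(P)}$ for $p>1$. Lin et al. chose $\chi^2$ for its tractability and its fit to marketplaces. Among $L_p$-balls, it is also the weakest assumption that permits a polylogarithmic guarantee.

## 5. Related Work

Lin et al. (2024) introduced DRGE valuation and bounded individual marginal improvements from above. Diehl & Wilson (2025) and Shen et al. (2026) show that values can be sensitive to the utility or the validation set. Wang & Jia (2023) study robustness to perturbed utilities. Yang et al. (2026, Proposition 1) bound the effect of changing a test point on each Shapley coordinate, which loses a factor $n$ when summed. We know of no earlier polylogarithmic $\ell_1$ guarantee obtained from an arbitrary learner.

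The closest work on general learners concerns stability. Soloff et al. (2024a;b) prove assumption-free bounds for bagging, and Barber & Samworth (2026) study more general ensembling. For bags of size $m\le n/2$, the bagging bounds give total influence $O(\sqrt m)$. Theorem 3.2 gives $O(\log n)$ while retaining the accuracy of bags of size proportional to $n$. Unlike those bounds, it needs i.i.d. data and an $L_2$-Lipschitz criterion. Chakraborty et al. (2026) and Hopkins et al. (2025) quantify the statistical cost of other stability notions. Cummings & Durfee (2020) reduce sensitivity by evaluating a function on all subsets, with error governed by its behavior on those subsets.

We borrow several ideas. The term $a^2+V/2$ with an entropy penalty is $Q$-aggregation (Dai et al., 2012; Lecué & Rigollet, 2014), and its analysis through pairs of models follows Audibert (2004). Inserting an unlabeled query into the objective is due to Vovk (2001) and Azoury & Warmuth (2001). Randomized algorithms that are Lipschitz in input weights are studied by Kumabe & Yoshida (2023). Relating influences to derivatives of expectations follows Russo (1981). Our construction combines these with quadratic charges on inclusion probabilities.

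## 6. Conclusion and Future Work

For bounded i.i.d. data and Lipschitz losses, any learner can be converted, at a constant-factor cost in data for squared error, into one whose robust values are within $\sqrt\varepsilon\,\mathrm{polylog}(n)$ of those of all $\chi^2$-close buyers in expectation. For Shapley values, no $L_p$-ball with $p<2$ admits such a guarantee. Three questions remain: 1) which learners beyond kernel ridge regression admit an efficient conversion; 2) whether the second logarithm is needed; and 3) whether the fraction of data retained can approach one.

## A. Theoretical Results

### A.1. Auxiliary Lemmas

Fix a dataset indexed by $S=\{1,\dots,k\}$. In $J_x$, regard the query as one more probe with fixed weight 1. Lemmas A.1 and A.2 then apply to both $J$ and $J_x$. Note that $0\le V_\rho\le\frac14$ and $0\le\psi_x\le\mathbb E_\rho h_T(x)^2\le1$.

**Lemma A.1** (Curvature). Along any line in the simplex of distributions $\rho$,
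$$\ddot\psi_j\ge\tfrac12\dot a(x_j)^2,\qquad\dot\psi_j^2\le33\,\ddot\psi_j .$$
If $\rho^*$ minimizes $J$ on a convex set containing $\rho$, then
$$J(\rho)-J(\rho^*)\ge\tfrac14\sum_{j\notin I}w_j(a_\rho-a_{\rho^*})(x_j)^2+\sum_{i\in I}\gamma_i\big(\mu_i(\rho)-\mu_i(\rho^*)\big)^2.\tag{4}$$

*Proof.* Both $a$ and $V+a^2$ are linear in $\rho$, so $\ddot V=-2\dot a^2$. Hence
$$\dot\psi_j=2(a-\sigma_jy_j)\dot a+(\tfrac12+V)\dot V,\qquad\ddot\psi_j=(1-2V)\dot a^2+\dot V^2\ge\tfrac12\dot a^2+\dot V^2.$$
The coefficients in $\dot\psi_j$ have magnitude at most $4$ and $\frac34$. Cauchy–Schwarz gives the second inequality, since $32+\frac9{16}<33$. Subtracting the right side of Equ. (4) from $J$ leaves a convex function with the same directional derivatives at $\rho^*$. That function is also minimized at $\rho^*$, which proves Equ. (4). □

Negative entropy is strictly convex and has infinite slope at the boundary. Thus $J$ has a unique minimizer $\hat\rho$, in the relative interior, where its Hessian is positive definite. By the implicit function theorem, $\hat\rho$ is smooth in the weights and charges. The same holds for $\rho_x$. We take derivatives in $t=(t_1,\dots,t_k)$ off the null set where some $t_j\in\{1/3,2/3\}$.

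Put $e_i=1+\tau^2\gamma_i\mu_i(\hat\rho)^2$ for trainers and $e_i=1$ otherwise. Define $e_i^x$ in the same way from $\rho_x$.

**Lemma A.2** (Response). When $t$ moves in a direction $v\in\mathbb R^k$,
$$\sum_{j\notin I}w_j\,\dot a_{\hat\rho}(x_j)^2\le C\sum_ie_iv_i^2.$$
For $J_x$, the same holds with $\rho_x$ and $e_i^x$. In particular, $g_x=\nabla_tf_\omega(x)$ satisfies $\sum_ig_{x,i}^2/e_i^x\le C$.

*Proof.* Let $\dot\rho$ be the velocity of the minimizer and $\mathsf h=\nabla^2J[\dot\rho,\dot\rho]$. Take the derivatives of Lemma A.1 along the line with direction $\dot\rho$. Then
$$\mathsf h\ge\sum_jw_j\ddot\psi_j+2\sum_i\gamma_i\dot\mu_i^2 .$$
Differentiate the stationarity condition and pair it with $\dot\rho$:
$$\mathsf h=-\sum_{j\notin I}v_jw'(t_j)\dot\psi_j+8\tau\sum_{i\in I}v_i\gamma_i\mu_i\dot\mu_i .$$
Since $w'^2\le36w$, Lemma A.1 and Cauchy–Schwarz bound the right side by $(C\,\mathsf h\sum_ie_iv_i^2)^{1/2}$. So $\mathsf h\le C\sum_ie_iv_i^2$, and the first claim follows from Lemma A.1. For the last claim, keep only the query term and take $v_i=g_{x,i}/e_i^x$. □

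**Lemma A.3** (Size of the charges). For every dataset, all roles and every $t$,
$$\sum_ie_i\le Ck\tau^2,\qquad\mathbb E_{t_0}\sum_ie_i\le Ck\tau .$$
Moreover, $e_i^x\le2e_i+2\tau^2c_i^x$ for some numbers $c_i^x\ge0$ with $\sum_ic_i^x\le1$.

*Proof.* The terms of $J$ other than $\sum_i\gamma_i\mu_i^2$ have total magnitude at most $Ck$. Comparison with the point mass at $T=\emptyset$ gives $|\min J|\le Ck$ and $\sum_i\gamma_i\mu_i(\hat\rho)^2\le Ck$. This proves the first bound. By stationarity,
$$\frac{d}{dt_0}\min J=\tau\sum_i\gamma_i\mu_i(\hat\rho)^2 .$$
Integration over $t_0\in[0,1]$ proves the second.

For the last claim, set $c_i^x=\gamma_i(\mu_i(\rho_x)-\mu_i(\hat\rho))^2$ for trainers and $c_i^x=0$ otherwise. Equ. (4) and the optimality of $\rho_x$ give
$$\sum_ic_i^x\le J(\rho_x)-J(\hat\rho)\le\psi_x(\hat\rho)-\psi_x(\rho_x)\le1 .\qquad\square$$

Lemmas A.2 and A.3 and Cauchy–Schwarz yield
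$$\|g_x\|_1\le C\tau\sqrt k\quad\text{for every }x.\tag{5}$$

**Lemma A.4** (Deletion). Let $k\le n$ and $t_i=0$. Deleting point $i$, with the rest of the seed fixed, changes $f_\omega(x)$ by at most $C/n$ for every $x$.

*Proof.* If $i\notin I$, then $w_i=0$ and nothing changes. If $i\in I$, then $\gamma_i\ge n^9$, so Lemma A.3 gives $\mu:=\mu_i(\rho_x)\le Cn^{-4}$.

After deletion, the minimizer $\rho^-$ is that of $J_x$ on the face $\mu_i=0$. Let $\rho'$ be the image of $\rho_x$ under $T\mapsto T\setminus i$, which lies on this face. Passing from $\rho_x$ to $\rho'$ preserves the other marginals and changes each $\psi$-term by at most $C\mu$. It lowers the entropy by at most the binary entropy of $\mu$, which is at most $2\sqrt\mu$. Therefore
$$J_x(\rho')\le J_x(\rho_x)+Cn\mu+2\beta\sqrt\mu\le J_x(\rho^-)+Cn^{-2}.$$
The query term in Equ. (4) gives $|a_{\rho'}(x)-a_{\rho^-}(x)|\le C/n$. Finally, $|a_{\rho_x}(x)-a_{\rho'}(x)|\le\mu$. □

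**Lemma A.5** (Sample covariance). Let $X_1,\dots,X_m$ be i.i.d. in the unit ball of $\mathbb R^d$, and let $\Sigma=\mathbb EX_1X_1^\top$. There is a random $Z\ge0$ with $\mathbb EZ\le\ln(d+1)$ such that
$$\tfrac m2\Sigma\preceq\sum_jX_jX_j^\top+Z\,\mathrm{Id}.$$

*Proof.* Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_jY_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{Y_j}$ (Tropp, 2012, Lemma 3.4). Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log\mathbb Ee^{-X_jX_j^\top}\preceq-\Sigma/2$. Thus $Y=\frac m2\Sigma-\sum_jX_jX_j^\top$ satisfies $\mathbb E\operatorname{tr}e^Y\le d$. Take $Z=\max(0,\lambda_{\max}(Y))$. Then $\mathbb Ee^Z\le d+1$, and Jensen's inequality finishes the proof. □

### A.2. Proof for Theorem 3.2(a)

**The comparison distribution.** Let $\rho_0$ minimize $\Omega$. It depends on the seed but not on the data. Entropy with given marginals is maximized by a product distribution. So $\rho_0$ is a product distribution whose marginals solve
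$$2\gamma_i\mu_i=\beta\ln\frac{1-\mu_i}{\mu_i}.$$
If $t_i\ge\frac12$, then $\gamma_i\le1$ and hence $\mu_i\ge0.49$. Given $t_0$, a set $T\sim\rho_0$ therefore contains the points independently, with a common probability $\pi\ge0.49/6>1/13$. Let $M_k=|T|$ for a dataset of size $k$.

**Reduction to active probes.** Form $J$ from $k+1$ i.i.d. points. Write $a,V$ for the mean and variance under $\hat\rho$, and $a_0,V_0$ for those under $\rho_0$. Let $d=a-a_0$ and $\xi_j=\frac83\mathbf 1\{j\text{ is active}\}$. In sums over $j\notin I$, all functions are evaluated at $x_j$. Define
$$\mathcal E=\sum_j\xi_j\big[(a-y_j)^2-\mathbb E_{\rho_0}(h_T-y_j)^2\big]=\sum_j\xi_j\big[d^2+2d(a_0-y_j)-V_0\big].$$
A point is active with probability $1/9$. In that case, $J$ equals the objective $J_{x_j}$ built from the other $k$ points. Hence
$$\mathbb E\,\mathcal E=\tfrac8{27}(k+1)\big(\mathrm{err}_{\mathcal B}(k)-\mathbb E\,\mathrm{err}_{\mathcal A}(M_k)\big).$$
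It suffices to show $\mathbb E\,\mathcal E\le0$.

**Optimality.** Stationarity of $\rho_0$ gives $\Omega(\hat\rho)-\Omega(\rho_0)\ge\beta\,\mathrm{KL}(\hat\rho\|\rho_0)$. Combine this with Equ. (4) and $a^2+\frac12V\le\psi_x\le a^2+\frac58V$:
$$0\le\sum_jw_j\big[-\tfrac54d^2-2d(a_0-\sigma_jy_j)-\tfrac12V+\tfrac58V_0\big]-\beta\,\mathrm{KL}(\hat\rho\|\rho_0).\tag{6}$$
For subsets $T,T'$, put $u=h_T-a_0$ and $u'=h_{T'}-a_0$, and define
$$\zeta_j=\xi_j(a_0-y_j)-w_j(a_0-\sigma_jy_j),$$
$$Y_j(T,T')=(u+u')\zeta_j+(\xi_j-\tfrac54w_j)uu'-\tfrac14w_j(u-u')^2 .$$
Under $\hat\rho\otimes\hat\rho$, the means of $u+u'$, $uu'$ and $(u-u')^2$ are $2d$, $d^2$ and $2V$. Adding Equ. (6) to $\mathcal E$ yields
$$\mathcal E\le\Big[\mathbb E_{\hat\rho\otimes\hat\rho}\sum_jY_j-\beta\,\mathrm{KL}(\hat\rho\|\rho_0)\Big]+\sum_j(\tfrac58w_j-\xi_j)V_0 .\tag{7}$$

**Expectation.** Condition on $t_0$, on $I$, and on the trainers' data and numbers $t_i$. This fixes $\rho_0$ and every $h_T$. The remaining points, with their roles and numbers, are i.i.d. Their roles and numbers are independent of their data, and
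$$\mathbb E\xi_j=\mathbb Ew_j=\mathbb Ew_j\sigma_j=\tfrac49 .$$
The last sum in Equ. (7) therefore has nonpositive mean. For fixed $T,T'$, we have $\mathbb E[\zeta_j\mid z_j]=0$ and
$$\mathbb E[Y_j\mid z_j]=-\tfrac19(u^2-uu'+u'^2)\le-\tfrac1{18}(u^2+u'^2).$$
Also $|\zeta_j|\le\frac83$, $|\xi_j-\frac54w_j|\le\frac{17}{12}$, and $|u|,|u'|,|u-u'|\le1$. These give $|Y_j|\le4(|u|+|u'|)$. Using $e^v\le1+v+v^2$ for $|v|\le1$ and $\beta=1200$,
$$\mathbb Ee^{2Y_j/\beta}\le1+\Big(\frac{128}{\beta^2}-\frac1{9\beta}\Big)\mathbb E(u^2+u'^2)\le1 .$$
By the Donsker–Varadhan inequality on pairs, the bracket in Equ. (7) is at most
$$\frac\beta2\ln\mathbb E_{\rho_0\otimes\rho_0}\exp\Big(\frac2\beta\sum_jY_j\Big).$$
Its expectation is nonpositive by Jensen's inequality and independence. □

### A.3. Proof for Theorem 3.2(b)

For $s\in\{-1,1\}^k$, let $\partial_s=\sum_is_i(1-t_i)\,\partial/\partial t_i$. The main estimate is
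$$\mathbb E_{D_S}\max_s\mathbb E_\omega\|\partial_sf_\omega\|^2\le C\tau^2.\tag{8}$$

**Step 1: Idle probes.** Let $O$ be the set of idle probes. Fix the dataset and $s$. The shift $t_j\mapsto t_j+\frac23$ maps the seeds where $j$ is idle onto those where it is active, and preserves measure. The objective $J_{x_j}$ before the shift equals $J$ after it. Neither depends locally on $t_j$, so their minimizers have the same derivative $\partial_s$. Lemmas A.2 and A.3 give
$$\mathbb E_\omega\sum_{j\in O}\big(\partial_sf_\omega(x_j)\big)^2=\mathbb E_\omega\sum_{j\text{ active}}\big(\partial_sa_{\hat\rho}(x_j)\big)^2\le C\,\mathbb E_\omega\sum_ie_i\le Ck\tau .\tag{9}$$
This holds for every dataset and every $s$, so $s$ may depend on the data.

**Step 2: Splitting the gradient.** Write $g_x=g_x'+g_x''$, where $g_x'$ keeps the coordinates with $\tau^2c_i^x\le e_i$. On these coordinates $e_i^x\le4e_i$, and on the others $e_i^x\le4\tau^2c_i^x$. Lemma A.2 and Cauchy–Schwarz give, for an absolute constant $C_0$,
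$$\sum_i(g'_{x,i})^2/e_i\le C_0,\qquad\|g_x''\|_1\le C\tau .\tag{10}$$

**Step 3: The population.** Condition on $\omega$ and on the data outside $O$. Idle probes have weight zero throughout a neighborhood of $t$. Thus the numbers $e_i$ and the map $x\mapsto g_x'$ are now fixed, while the points in $O$ remain i.i.d. from $P$.

Apply Lemma A.5 to the vectors $(g'_{x_j,i}/\sqrt{C_0e_i})_{i\le k}$ for $j\in O$. Simultaneously for all $v\in[-1,1]^k$,
$$\frac{|O|}2\,\mathbb E_x\langle g_x',v\rangle^2\le\sum_{j\in O}\langle g'_{x_j},v\rangle^2+C_0Z\sum_ie_i,$$
where $Z$ has conditional mean at most $\ln(k+1)$. If $|O|\ge k/18$, Equ. (10) therefore gives, for all $s$,
$$\|\partial_sf_\omega\|^2\le C\tau^2+\frac Ck\Big(\sum_{j\in O}\big(\partial_sf_\omega(x_j)\big)^2+Z\sum_ie_i\Big).$$
Since $|O|\sim\mathrm{Bin}(k,1/9)$, Chebyshev's inequality gives $\Pr(|O|<k/18)\le32/k$. By Equ. (5), this event contributes at most $C\tau^2$. With Equ. (9),
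$$\max_s\mathbb E_\omega\|\partial_sf_\omega\|^2\le C\tau^2+\frac Ck\,\mathbb E_\omega\Big[Z\sum_ie_i\Big].$$
By Lemma A.3, the last term has expectation at most $C\tau\ln(k+1)$ over the data. This proves Equ. (8).

**Step 4: From derivatives to deletions.** Let $F$ be 1-Lipschitz in $L_r(P)$, and put $\Psi=F(f_\omega)$. By Equ. (5), $\Psi$ is Lipschitz in $t$, and hence differentiable almost everywhere. Apply $\|g\|_{L_r}\le\|g\|^{2/r}\|g\|_\infty^{1-2/r}$ to difference quotients. Dominated convergence gives, almost everywhere,
$$|\partial_s\Psi|\le\|\partial_sf_\omega\|^{2/r}(C\tau\sqrt k)^{1-2/r}.\tag{11}$$
Integration by parts gives
$$\int_0^1(1-t_i)\frac{\partial\Psi}{\partial t_i}\,dt_i=\int_0^1\Psi\,dt_i-\Psi|_{t_i=0}.$$
By Lemma A.4,
$$\Big|U(S)-U(S\setminus i)+\mathbb E_\omega\Big[(1-t_i)\frac{\partial\Psi}{\partial t_i}\Big]\Big|\le\frac Cn .$$
Choose $s_i$ to be the sign of the expectation in this display. It depends on the data and $F$, but not on $\omega$. Summing over $i$ gives
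$$\mathrm{Inf}_F(S)\le C+\max_s\mathbb E_\omega|\partial_s\Psi| .$$
The right side of Equ. (11) does not depend on $F$. Equ. (8) and Jensen's inequality complete the proof. □

### A.4. Proof for Theorem 3.3

For $Q\in\mathcal Q$, consider the criterion
$$F(f)=R(f,\mathcal Q)-R(f,Q)=\sup_{Q'\in\mathcal Q}\mathbb E_P\big[(q'-q)\,\ell(f(x),y)\big].$$
By Hölder's inequality, it is $2L\delta$-Lipschitz in $L_r(P)$, where $1/p+1/r=1$. By linearity, its semivalue is $\varphi^{\rm DR}-\varphi^Q$. Apply Equ. (2), move the supremum over $Q$ inside the sums, and use Theorem 3.2(b) with $\frac12-\frac1r=\frac1p-\frac12$. □

### A.5. Proof for Theorem 3.4

Let $k=|S|$, let $\Phi$ be the feature map, and write $\Phi_i=\Phi(x_i)$. Put $G=\lambda\,\mathrm{Id}+\sum_{i\in S}\Phi_i\otimes\Phi_i$. The normal equations give
$$u_i:=f_S-f_{S\setminus i}=c_iG^{-1}\Phi_i,\qquad c_i=y_i-f_{S\setminus i}(x_i).$$
We have $y_i-f_S(x_i)=c_i(1-\langle\Phi_i,G^{-1}\Phi_i\rangle)$ and $\langle\Phi_i,G^{-1}\Phi_i\rangle\le1/(1+\lambda)\le\frac12$. Comparison with $f=0$ bounds the sum of squared residuals by $k$, so $\sum_ic_i^2\le4k$. For $g=\sum_is_iu_i$,
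$$\langle g,Gg\rangle=\sum_is_ic_ig(x_i)\le2\sqrt k\,\langle g,Gg\rangle^{1/2}.$$
Hence $\langle g,Gg\rangle\le4k$.

The operator $\Sigma=\mathbb E\,\Phi(x)\otimes\Phi(x)$ has trace at most 1. Let $\Pi$ project onto its eigenvalues above $k^{-2}$, so $\Pi$ has rank at most $k^2$. Let $Z'$ be the operator norm of the Gram matrix of the vectors $\Pi^\perp\Phi_i$. Its diagonal entries are at most 1. Its off-diagonal part has expected squared Frobenius norm at most $k^2\operatorname{tr}[(\Pi^\perp\Sigma)^2]\le1$. Thus $\mathbb EZ'\le2$.

Lemma A.5, applied to the vectors $\Pi\Phi_i$, gives
$$k\|g\|^2\le2\sum_i\langle g,\Pi\Phi_i\rangle^2+(2Z+1)\|g\|_{\mathcal H}^2\le4\sum_ig(x_i)^2+(4Z'+2Z+1)\|g\|_{\mathcal H}^2 .$$
The right side is at most $\kappa\langle g,Gg\rangle$, where $\kappa=4+(4Z'+2Z+1)/\lambda$. So $\|g\|^2\le4\kappa$ for all $s$, and $\mathbb E\kappa\le C(1+\lambda^{-1}\ln n)$. This is the first claim.

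Now let $\ell_S(x,y)=(f_S(x)-y)^2$. We have $\ell_S-\ell_{S\setminus i}=2(f_S-y)u_i-u_i^2$ and
$$\sum_iu_i(x)^2\le b_S^2\langle\Phi(x),G^{-1}\Phi(x)\rangle\le b_S^2 .$$
Consequently,
$$\max_{s\in[-1,1]^S}\Big\|\sum_is_i(\ell_S-\ell_{S\setminus i})\Big\|\le\Gamma_S:=4b_S\sqrt\kappa+b_S^2 .$$

For a buyer $Q$, the functional $\mathcal R(\ell)=\sup_{Q'}\mathbb E_P[(q'-q)\ell]$ is convex and $2\sqrt\varepsilon$-Lipschitz on $L_2(P)$. Take a subgradient at $\ell_S$, whose norm is at most $2\sqrt\varepsilon$. Using $s_i\in\{0,1\}$ gives
$$\sum_{i\in S}\big(\mathcal R(\ell_S)-\mathcal R(\ell_{S\setminus i})\big)_+\le2\sqrt\varepsilon\,\Gamma_S .$$
The game $S\mapsto\mathcal R(\ell_S)$ has Shapley value $\varphi=\varphi^Q-\varphi^{\rm DR}$. Equ. (2) also holds with positive parts in place of absolute values, so
$$\sum_i(\varphi_i)_+\le2\sqrt\varepsilon\sum_{k=1}^n\frac1k\binom nk^{-1}\sum_{|S|=k}\Gamma_S .$$
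Efficiency gives $|\sum_i\varphi_i|\le2\sqrt\varepsilon(b_N^2+1)$. Neither bound depends on $Q$. Finish with $\|\varphi\|_1=2\sum_i(\varphi_i)_+-\sum_i\varphi_i$ and $\mathbb E\Gamma_S\le4b\sqrt{\mathbb E\kappa}+b^2$. □

### A.6. Proof for Theorem 4.1

Let $P_\theta$ be a smooth family on a finite set, with score $\eta=\partial_\theta\ln P_\theta$ bounded in magnitude by $\eta_0$. For a fixed function $U$ of datasets, let $\bar U_k(\theta)$ be its mean on $k$ points from $P_\theta$. The score has mean zero, so for $i\in S$ and $|S|=k$,
$$\mathbb E\big[\eta(z_i)(U(S)-U(S\setminus i))\big]=\bar U_k'(\theta)/k .$$
Summing with the Shapley weights gives
$$\eta_0\,\mathbb E_\theta\|\varphi\|_1\ge\Big|\mathbb E_\theta\sum_i\eta(z_i)\varphi_i\Big|=\Big|\sum_{k=1}^n\frac{\bar U_k'(\theta)}k\Big|.\tag{12}$$

In (a) and (b), $y\sim\mathrm{Bernoulli}(\theta)$ under $P_\theta$, and the model $f$ is constant. The utilities of the buyers $P_{\theta+\Delta}$ and $P_\theta$ differ by $2\Delta U-\Delta$, where $U$ is the learner's mean output.

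**(a)** Take $x=y$, $\theta=\frac12$ and $\Delta=\sqrt\varepsilon/2$. Then $\chi^2=\varepsilon$ and $\eta=2(2y-1)$. For the subsample $T$ of $k$ points, Khintchine's inequality gives
$$\bar U_k'(\tfrac12)=\mathbb E\Big|\sum_{i\in T}(2y_i-1)\Big|\ge\mathbb E\sqrt{|T|/2}\ge\pi\sqrt{k/2}.$$
The sum in Equ. (12) is at least $\pi\sqrt{n/2}$. Multiply by $2\Delta/\eta_0=\sqrt\varepsilon/2$.

**(b)** Take $\theta\in[\frac14,\frac34]$ and $\Delta=\sqrt\varepsilon/4$. Then $\chi^2\le\varepsilon$ and $\eta_0=4$. The difference $\bar U_k(\frac34)-\bar U_k(\frac14)$ is at least $\frac14$ for $k\ge k_0$, and at least $-1$ otherwise. By the mean value theorem, some $\theta$ satisfies
$$\sum_k\bar U_k'(\theta)/k\ge2\big(\tfrac14\ln(n/k_0)-1-\ln k_0\big).$$
Apply Equ. (12) and multiply by $2\Delta$.

**(c)** Let $\mathcal X=\{-1,0,1\}$. For $\nu\in\{-1,1\}$ and $\theta\in[0,\frac12]$, set
$$P_{\nu,\theta}(0)=\frac1{2n},\qquad P_{\nu,\theta}(\pm1)=\Big(1-\frac1{2n}\Big)\frac{1\pm\nu\theta}2 .$$
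The label is $0$ at $x=\pm1$ and $(1+\nu)/2$ at $x=0$. The score is bounded by $\eta_0=2$.

Let $\mathcal A$ predict $0$ at $\pm1$ and $\mathbf 1\{\sum_ix_i>0\}$ at $0$. Hoeffding's inequality gives $\mathrm{err}_{\mathcal A}(m)\le e^{-m\theta^2/8}/(2n)$. The binomial generating function then gives
$$\mathrm{err}_{\mathcal B'}(k)\le\frac\Lambda{2n}\,e^{-k\theta^2/(16\Lambda)}.$$

Let $l_k(\theta)$ and $l_k^+(\theta)$ be the expected losses of $\mathcal B'$ at $x=0$ and $x=1$, averaged over $\nu$. We use three facts:

1. $l_k(\theta)\le\Lambda e^{-k\theta^2/(16\Lambda)}$ and $0\le l_k^+(\theta)\le4\Lambda/n$. The second bound uses $P_{\nu,\theta}(1)\ge\frac18$.
2. $l_k(0)\ge\frac18$. With probability at least $\frac12$, the sample misses $x=0$, and it is then independent of $\nu$.
3. $|l_k(\theta)-l_k(0)|\le\theta\sqrt k$, by Pinsker's inequality and $\mathrm{KL}(P_{\nu,\theta}\|P_{\nu,0})\le\theta^2$.

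Put $\Lambda'=16\Lambda\ln(16\Lambda)$, $k_1=\lceil cn\rceil$ and $\theta_1=\sqrt{\Lambda'/k_1}$. For $k\ge k_1$, fact 1 gives $l_k(\theta_1)\le\frac1{16}$. Using fact 2 for these $k$ and fact 3 for smaller $k$,
$$\sum_{k=1}^n\frac{(l_k-l_k^+)(0)-(l_k-l_k^+)(\theta_1)}k\ge\frac1{16}\ln\frac n{k_1}-2\sqrt{\Lambda'}-\frac{4\Lambda(1+\ln n)}n .$$
Choose $c=c(\Lambda)$ small and then $n_0(\Lambda)$ large. The right side is then at least 1, and $\theta_1\le\frac12$.

Let $U$ be the loss at $0$ minus the loss at $1$, averaged over the learner's randomness. By the mean value theorem and Equ. (12), some $P=P_{\nu,\theta}$ gives this game
$$\mathbb E\|\varphi\|_1\ge\frac1{2\theta_1}.$$
Obtain $Q$ by moving mass $\Delta=\delta n^{1/p-1}/8$ from $x=1$ to $x=0$. This is possible since $\Delta\le\frac18$. For $n\ge4$,
$$\|q-1\|_{L_p(P)}\le2\Delta(2n)^{1-1/p}\le\delta .$$
The utilities of $Q$ and $P$ differ by $-\Delta U$. Therefore
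$$\mathbb E\|\varphi^Q-\varphi^P\|_1\ge\frac\Delta{2\theta_1}\ge c_\Lambda\,\delta\,n^{1/p-1/2}.\qquad\square$$
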